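# A Short Proof that Sparse High-Order Energies Reduce to Submodular Vertex-Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Many binary energies consist of unary terms plus rewards for a few high-order patterns. Delong, Veksler, Osokin and Boykov showed that minimizing such an energy reduces to *submodular vertex-cover*, with one vertex per pattern. Their proof builds a non-linear integer program and eliminates the original variables from it. We give a proof with no such program and no elimination. Once the unary costs are made non-negative, a cover is decoded by taking a union of sets, and optimality follows from two set inclusions. The proof relies on no outside result, and it yields the same instance and the same decoding as the original.

## 1 Introduction

High-order terms let a graphical model reward a whole configuration of variables at once, but most MAP solvers accept only pairwise terms. The usual remedy introduces auxiliary variables [11]. Delong *et al.* [5] found that, for pattern rewards, the original variables can be removed altogether. What remains is an instance of submodular vertex-cover (SVC) whose vertices are the patterns. This is their Theorem 1, which extends an earlier reduction for fusion moves [4].

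The proof in [5] couples the original variables to the cover variables by non-linear constraints. It characterizes the feasible cover variables, minimizes out each original variable by cases, and rewrites the minimizer as a polynomial. It then substitutes this polynomial into the objective and applies a known sign criterion for submodularity. A second proof, through LP relaxation, is announced for the report [6]. We were unable to consult that report, so our comparison is with the published proof.

Our starting point is that the cases come from the signs of the unary costs, and complementing variables removes those signs. When no cost is negative, there is no reason to switch a variable on unless a chosen pattern requires it. The cost of a family of patterns is then the weight of a union. This makes submodularity immediate and reduces correctness to the single line (5) below.

The ingredients are classical. The *conflict graph* turns maximization of a positively weighted sum of patterns into a weighted independent set problem [7, 3], and similar graphs are used for minimum satisfiability [9] and MAP inference [12]. We borrow its method of passing back and forth between assignments and independent sets. Applied directly, however, it spends a vertex on each unary term, which is exactly what the theorem avoids. Charging for a union of shared resources comes from the *selection problem* of Rhys [10] and Balinski [1]. Shrinking an assignment to the union of the monomials it satisfies appears, for uncomplemented monomials, in Boros [2, Theorem 9]. Our contribution is only to observe that, after complementation, these ideas prove the full theorem directly.

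Section 2 gives the proof and then checks that the construction agrees with [5]. Section 3 applies the same argument to inexact solvers and to non-separable costs.

## 2 From Pattern Energies to SVC

Let $\mathcal I$ index binary variables and let $\mathcal V$ index cliques, both sets being finite. Write $\bar x_i=1-x_i$. We consider energies

$$F(\boldsymbol x)=\sum_{i\in\mathcal I}a_ix_i-\sum_{j\in\mathcal V}b_j\prod_{i\in P_j}x_i\prod_{i\in Q_j}\bar x_i, \tag{1}$$

where $a_i\in\mathbb R$, $b_j\ge0$, and $P_j,Q_j\subseteq\mathcal I$ are arbitrary. Empty products equal 1. We identify $\boldsymbol x$ with the set $X=\{i\mid x_i=1\}$, and abbreviate $a(X)=\sum_{i\in X}a_i$ and $b(A)=\sum_{j\in A}b_j$.

### 2.1 Background on Submodular Vertex-Cover

A set function $f$ is *submodular* if $f(U\cup W)+f(U\cap W)\le f(U)+f(W)$ for all $U,W$. Given a graph $(\mathcal V,\mathcal E)$ and a submodular $f$ on the subsets of $\mathcal V$, the SVC problem [8] is

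$$\text{(SVC)}\qquad\text{minimize } f(U)\quad\text{over all } U\subseteq\mathcal V \text{ that meet every edge.}$$

A loop simply forces its vertex into $U$.

A set $U$ is a cover exactly when $A=\mathcal V\setminus U$ is *independent*, meaning that it contains no edge. Complements exchange unions with intersections, so $f$ is submodular exactly when $g(A)=f(\mathcal V\setminus A)$ is. We may therefore describe an SVC instance as the minimization of a submodular $g$ over independent sets.

### 2.2 Reducing $F(\boldsymbol x)$ to SVC

The set $A$ should be read as the patterns whose rewards we intend to collect. Each variable they need is paid for once, however many of them share it.

**Theorem 1** (Delong *et al.* [5]). *From any $F$ of the form (1) one can construct an SVC instance with vertex set $\mathcal V$ such that every optimal cover decodes to a minimizer of $F$. Construction and decoding take polynomial time.*

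*Proof.* Substituting $\bar x_i$ for $x_i$ preserves the form (1), up to an additive constant, and negates $a_i$. So we may assume that every $a_i\ge0$.

For $A\subseteq\mathcal V$ let $P(A)=\bigcup_{j\in A}P_j$. For $X\subseteq\mathcal I$ let $M(X)=\{j\mid P_j\subseteq X,\ Q_j\cap X=\emptyset\}$ be the set of patterns that $X$ matches, so that

$$F(X)=a(X)-b(M(X)). \tag{2}$$

Join $j$ and $k$ (possibly equal) by an edge whenever $P_j\cap Q_k\ne\emptyset$, and take the objective

$$g(A)=a(P(A))-b(A). \tag{3}$$

We have $P(A\cup B)=P(A)\cup P(B)$ and $P(A\cap B)\subseteq P(A)\cap P(B)$. Since $a$ is additive and non-negative,

$$a(P(A\cup B))+a(P(A\cap B))\le a(P(A))+a(P(B)). \tag{4}$$

As $b$ is additive, $g$ is submodular.

Let $A^*$ be the complement of an optimal cover, and decode it as $P(A^*)$. For every $X\subseteq\mathcal I$,

$$F(P(A^*))\;\le\;g(A^*)\;\le\;g(M(X))\;\le\;F(X). \tag{5}$$

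- The first inequality holds because $b\ge0$ and $A^*\subseteq M(P(A^*))$. Indeed, for $k\in A^*$ the union $P(A^*)$ contains $P_k$, and by independence it misses $Q_k$.
- The second holds because $M(X)$ is independent: for $j,k\in M(X)$, the set $P_j$ lies inside $X$ and $Q_k$ lies outside.
- The third holds because $a\ge0$ and $P(M(X))\subseteq X$.

Hence $P(A^*)$ minimizes $F$. The construction and decoding use only sums, pairwise intersections and unions of the input data, so they take polynomial time. $\square$

Written as a procedure, the reduction is as follows.

---

MINIMIZE-BY-UNION($F$)

1. Complement the variables in $N=\{i\mid a_i<0\}$, updating $a$ and all $P_j,Q_j$.
2. Set $\mathcal E:=\{\{j,k\}\mid P_j\cap Q_k\neq\emptyset\}$.
3. Find a cover $U^*$ of $(\mathcal V,\mathcal E)$ minimizing $f(U)=g(\mathcal V\setminus U)$.
4. Return the indicator vector of $\bigcup_{j\notin U^*}P_j$, with the coordinates in $N$ complemented back.

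---

For example, take

$$F=x_1-4x_2+x_3-4x_1\bar x_2-4\bar x_2x_3-\bar x_1x_2.$$

Complementing $x_2$ leaves a constant $-4$ and costs $a=(1,4,1)$. The non-empty pattern sets become $P_1=\{1,2\}$, $P_2=\{2,3\}$ and $Q_3=\{1,2\}$, so the edges are $\{1,3\}$ and $\{2,3\}$. On the independent sets $\emptyset,\{1\},\{2\},\{3\},\{1,2\}$, the function $g$ takes the values $0,1,1,-1,-2$. Patterns 1 and 2 are worthwhile only together, since they share the cost of the second variable. Their union decodes to $\boldsymbol x=(1,0,1)$, with energy $-6$.

### 2.3 Polynomial Form and Special Cases

The algorithms in [5] use the particular form of the SVC objective. Our proof did not need that form, but it is easily read off. In the coordinates of the original energy, put $J_i=\{j\mid i\in P_j\}$ and $K_i=\{j\mid i\in Q_j\}$. Let $S_i=J_i$ if $a_i\ge0$, and $S_i=K_i$ otherwise. Write $\boldsymbol u$ for the indicator vector of $U$, and $\mathbf u_S=\prod_{j\in S}u_j$.

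**Proposition 1.** *The instance in Theorem 1 has as edges the pairs $\{j,k\}$ with $j\in J_i$ and $k\in K_i$ for some $i$. Its objective is*

$$f(\boldsymbol u)=\sum_{i\in\mathcal I}|a_i|\,(1-\mathbf u_{S_i})-\sum_{j\in\mathcal V}b_j(1-u_j). \tag{6}$$

*The decoding sets $x_i=1-\mathbf u_{J_i}$ if $a_i\ge0$, and $x_i=\mathbf u_{K_i}$ otherwise.*

*Proof.* An edge records that its two patterns require opposite values of some variable, and complementation does not affect this. After complementation, variable $i$ costs $|a_i|$ and belongs to $P_j$ exactly when $j\in S_i$. The indicator of $i\in P(\mathcal V\setminus U)$ is therefore $1-\mathbf u_{S_i}$. Inserting it in (3) gives (6), and complementing back gives the decoding. $\square$

These are the covering constraints of [5], its decoding (11), and, up to a constant, its objective (12). In particular $f$ has at most $|\mathcal I|$ non-linear terms, all with non-positive coefficients. Everything deduced in [5] from the construction therefore applies unchanged.

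**Corollary 1.** *If $|S_i|\le1$ whenever $a_i\neq0$, the instance is an ordinary weighted vertex-cover problem.*

*Proof.* Every non-zero term of (6) has degree at most one. $\square$

This includes Proposition 2 of [5], which assumes $|J_i|,|K_i|\le1$. Taking $a=0$ recovers the conflict-graph reduction [7]. At the other extreme, if $a\ge0$ and every $Q_j$ is empty, there are no edges and (3) is the selection problem [10, 1].

## 3 Applications of the Argument

### 3.1 Inexact Solvers

The SVC instance is often solved heuristically. The chain (5) shows that decoding never increases the additive error, a fact also implicit in [5].

**Corollary 2.** *A cover whose objective is within $\varepsilon$ of the optimum decodes to an assignment whose energy is within $\varepsilon$ of $\min F$.*

*Proof.* Let $A$ be the complement of the cover. The first inequality of (5) uses only independence. So, in the complemented coordinates, $F(P(A))\le g(A)\le g(M(X))+\varepsilon\le F(X)+\varepsilon$ for every $X$. $\square$

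### 3.2 Non-Separable Costs

The proof in [5] minimizes over each $x_i$ separately, and so uses the fact that the cost is a sum of unary terms. Ours never treats the variables one at a time after the initial complementation, and it proves more at no extra length.

**Proposition 2.** *Theorem 1 also holds for $F(X)=h(X)-b(M(X))$, where $h$ is any non-decreasing submodular function given by a value oracle.*

*Proof.* Keep the graph and the decoding $A\mapsto P(A)$, and set $g(A)=h(P(A))-b(A)$. Monotonicity and submodularity give (4) with $h$ in place of $a$. The only property of $a$ used in (5) is monotonicity. $\square$

For instance, when $a\ge0$, a cardinality cost such as $\sqrt{|X|}$ can be added to (1) without adding a vertex or an edge to the SVC instance.

## References

[1] Balinski, M.L. (1970) On a Selection Problem. *Management Science* **17**(3):230–231.

[2] Boros, E. (2026) A Dynamic Programming Algorithm for Binary Polynomial Optimization. *Preprint arXiv:2607.08908.*

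[3] Boros, E. & Hammer, P.L. (2002) Pseudo-Boolean Optimization. *Discrete Applied Mathematics* **123**(1–3):155–225.

[4] Delong, A., Veksler, O. & Boykov, Y. (2012) Fast Fusion Moves for Multi-Model Estimation. *European Conference on Computer Vision.*

[5] Delong, A., Veksler, O., Osokin, A. & Boykov, Y. (2012) Minimizing Sparse High-Order Energies by Submodular Vertex-Cover. *Advances in Neural Information Processing Systems* **25**.

[6] Delong, A., Veksler, O., Osokin, A. & Boykov, Y. (2012) Minimizing Sparse High-Order Energies by Submodular Vertex-Cover. *Technical Report, Western University.*

[7] Ebenegger, C., Hammer, P.L. & de Werra, D. (1984) Pseudo-Boolean Functions and Stability of Graphs. *Annals of Discrete Mathematics* **19**:83–97.

[8] Iwata, S. & Nagano, K. (2009) Submodular Function Minimization under Covering Constraints. *IEEE Symposium on Foundations of Computer Science.*

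[9] Marathe, M.V. & Ravi, S.S. (1996) On Approximation Algorithms for the Minimum Satisfiability Problem. *Information Processing Letters* **58**(1):23–29.

[10] Rhys, J.M.W. (1970) A Selection Problem of Shared Fixed Costs and Network Flows. *Management Science* **17**(3):200–207.

[11] Rother, C., Kohli, P., Feng, W. & Jia, J. (2009) Minimizing Sparse Higher Order Energy Functions of Discrete Variables. *IEEE Conference on Computer Vision and Pattern Recognition.*

[12] Weller, A. & Jebara, T. (2013) On MAP Inference by MWSS on Perfect Graphs. *Uncertainty in Artificial Intelligence.*
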